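# Drifting data as a sum of non-drifting parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data is free of drift when it is independent of its time of observation. This property is not preserved by addition, so drift can arise from components none of which drifts. We ask which drifts arise this way and how many components they need. In $\mathbb R^d$, finitely many suffice exactly when the distributions of the process form a tight family, and then three suffice. For bounded data, two suffice exactly when the mean does not drift. The latter result rests on a single law $\nu$ such that every centered law on the unit ball is the law of a sum of two $\nu$-distributed vectors. We determine the tails that such a law can have and show that its least root mean square norm is $(1+o(1))\,d/\pi$, whereas order $\sqrt d$ is optimal for three components. As an application, every martingale with bounded increments is the sum of two random walks with i.i.d. steps.

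## 1 INTRODUCTION

Learning from a data stream is difficult when the underlying distribution changes over time. Hinder, Artelt and Hammer (2019) characterize such drift as dependence between an observation $X$ and its time stamp $T$. Their method DriFDA builds on this: it extracts a component $X_D$ and is evaluated by how close $X-X_D$ is to being independent of $T$. They also observe that a joint distribution can drift while all its marginals stay fixed. Together these raise a question about the notion of a non-drifting part. *Can drifting data be a sum of non-drifting parts only, and how many are needed?*

Several lines of work give partial answers. Delbaen and Majumdar (2024) write $X-\mathbb E[X\mid T]$, for square integrable $X$, as an infinite series of vectors that are each independent of $T$. Delbaen (2024) deduces that square integrable martingales are infinite sums of martingales with independent increments.

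Finite sums appear in the study of couplings with fixed marginals. Mao et al. (2019) characterize the sums of three or more uniform variables, and Puccetti et al. (2017) determine which constants are sums of Cauchy variables. Following Song (2026), Hua et al. (2026) prove that every centered subgaussian vector is, after a universal rescaling, a sum of three standard Gaussian vectors. Two Gaussians do not suffice even for bounded variables, because of a parity constraint (Liu et al., 2021).

For two summands, every centered law on $\mathbb R$ is known to be the law of a difference of identically distributed variables (Maccheroni et al., 2025; Whitmeyer, 2026). There the law of the summands depends on the target, so the summands drift when the target does.

Our main result removes this dependence. For bounded centered targets in any dimension, two summands with one fixed law suffice, which lowers the number three to its minimum. We also find the exact cost of dropping the third summand, both in the tails and, asymptotically, in the variance. We are not aware of an earlier construction of such a law, even for $d=1$.

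Section 2 develops the theory. Section 3 applies it to data streams and to the artificial data sets of Hinder et al. (2019).

## 2 A THEORY OF DRIFT SPLITTING

We first define splittings, then treat three and two parts, and finally study how large the parts must be. All proofs are in the supplemental material, where auxiliary statements carry the prefix "A".

### 2.1 Definition of a splitting

We equip the probability measures on $\mathbb R^d$ with the weak topology. We write $K_R$ for the closed Euclidean ball of radius $R$ around $0$, and $\mathcal M_R$ for the set of laws on $K_R$ with mean zero. The characteristic function of $\nu$ is $\hat\nu(\xi)=\int e^{i\xi\cdot y}\,\nu(dy)$.

**Definition 1.** A *drift process* (Hinder et al., 2019) consists of a Markov kernel $p_t$ from a measurable space $\mathfrak T$ to $\mathbb R^d$ and a law $P_T$ on $\mathfrak T$. We let $T\sim P_T$ and let $X$ have conditional law $p_T$. The *range* $\mathcal R$ of the process is the support of the law of the random measure $p_T$.

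For example, if $T$ is uniform on $[0,1]$ and $t\mapsto p_t$ is continuous, then $\mathcal R=\{p_t: t\in[0,1]\}$.

**Definition 2.** A *$k$-splitting* consists of random vectors $Y_1,\dots,Y_k$, possibly on an extension of the probability space, such that
$$X=Y_1+\dots+Y_k\quad\text{a.s.}$$
and each $Y_i$ is independent of $T$. The *splitting number* $s\in\{1,2,\dots,\infty\}$ is the least $k$ for which a $k$-splitting exists.

Thus $s=1$ means that there is no drift. The parts may depend on each other, and in a splitting all the drift lies in this dependence.

Let $S(\nu_1,\dots,\nu_k)$ be the set of laws of $Y_1+\dots+Y_k$ over all couplings with $Y_i\sim\nu_i$.

**Lemma 1.** *The set $S(\nu_1,\dots,\nu_k)$ is convex and compact. A splitting with $Y_i\sim\nu_i$ exists if and only if $\mathcal R\subset S(\nu_1,\dots,\nu_k)$.*

### 2.2 Road map

Table 1 summarizes the results on the splitting number. In the last four rows, $\mathcal R$ is compact, has more than one element, and consists of laws with finite first moment. A law is *degenerate* if it is concentrated on an affine hyperplane.

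| Range $\mathcal R$ | $s$ | Reference |
|---|---|---|
| a single law | $1$ | Lemma 1 |
| not compact | $\infty$ | Theorem 1 |
| different means | $3$ | Theorems 1 and 3 |
| equal means, $X$ bounded | $2$ | Theorem 3 |
| equal means, no degenerate law | $2$ | Theorem 3 |
| equal means, otherwise | can be $3$ | Theorem 4 |

*Table 1: The splitting number.*

### 2.3 Drift as a sum of three parts

**Theorem 1.** *The following are equivalent:*

1. *$s<\infty$,*
2. *$\mathcal R$ is compact,*
3. *$s\le3$.*

So $s$ only takes the values $1,2,3,\infty$. Theorem 1 is a short consequence of the result of Puccetti et al. (2017). It covers even $X=T\in[0,1]$, where the parts cannot all be integrable. The harder problem is to distinguish $s=2$ from $s=3$.

### 2.4 Drift as a sum of two parts

**Definition 3.** A law $\nu$ on $\mathbb R^d$ is *universal* if $\mathcal M_1\subset S(\nu,\nu)$.

We obtain universal laws from slowly varying densities. Write $\partial_x=x\cdot\nabla$.

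**Definition 4.** A smooth function $f:\mathbb R^d\to(0,\infty)$ is *$\lambda$-flat* if
$$|\partial_{x_1}\cdots\partial_{x_n}f|\le\lambda^nf\qquad\text{for all }n\ge1\text{ and }x_1,\dots,x_n\in K_1 .$$

Even $\lambda$-flat probability densities exist for all $\lambda>0$ and all $d$ (Lemma A.2). Let $\gamma_\sigma$ denote the density of $\mathcal N(0,\sigma^2I)$.

**Theorem 2.**

(a) *Every even $1$-flat probability density is universal.*

(b) *For every $\lambda\in(0,\pi)$ there is a $\sigma=\sigma(\lambda)$, not depending on $d$, such that $f*\gamma_\sigma$ is universal for every even $\lambda$-flat probability density $f$.*

The coupling is explicit. Let $b(z)=z/(1-e^{-z})$ be the function behind the Euler–Maclaurin formula. For $\mu\in\mathcal M_1$ and $f$ as in (a), put
$$h_x=b(\partial_x)\Big(\int b(\partial_{x'})\,\mu(dx')\Big)^{-1}f. \tag{1}$$
We show that $h_x$ is a probability density. If $X\sim\mu$ and $Z$ has conditional density $h_X$, then $X+Z$ and $-Z$ both have density $f$, whatever $\mu$ is.

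**Theorem 3.** *Let $\mathcal R$ be compact and let all its members have finite first moment. If $s\le2$, then they all have the same mean. Conversely, if they all have the same mean, then $s\le2$ in each of the following cases:*

(a) *$X$ is bounded;*

(b) *no member of $\mathcal R$ is degenerate.*

For bounded data this answers our question completely.

**Corollary 1.** *Let $X$ be bounded and drifting. Then $s=2$ if $\mathbb E[X\mid T]$ is a.s. constant, and $s=3$ otherwise.*

Besides the mean there is a second obstruction to two parts. It is a Fourier form of the parity constraint of Liu et al. (2021).

**Lemma 2.** *Let $\mu,\mu'\in S(\nu_1,\nu_2)$. If $\hat\mu(\xi)$ and $\hat\mu'(\xi)$ are distinct and both have modulus one, then $\hat\nu_1(\xi)=\hat\nu_2(\xi)=0$.*

It implies that no tail bound can replace boundedness in Theorem 3(a).

**Theorem 4.** *Let $\tau:[1,\infty)\to(0,\infty)$ be non-increasing. There is a continuous family $(p_t)_{t\in[0,1]}$ of centered laws on $\mathbb R$, with $p_t(|x|>r)\le\tau(r)$ for all $t$ and $r\geq 1$, such that $s=3$ for uniform $T$.*

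In particular, no pair of laws can replace the three Gaussians in the subgaussian theorem of Hua et al. (2026).

### 2.5 The size of the parts

The worst case is a version of the *Y* data set of Hinder et al. (2019).

**Definition 5.** Let $v:[0,1]\to K_1$ be a continuous curve with $v(0)=0$ that visits $u$ or $-u$ for every unit vector $u$. The *Y process* is $p_t=\frac12(\delta_{v(t)}+\delta_{-v(t)})$ with uniform $T$.

For $d=1$ one can take $v(t)=t$, and in general a space-filling curve. By Lemma 2, the characteristic functions of both parts of any $2$-splitting vanish for $|\xi|\ge\pi$. The next two theorems show that this constraint alone determines how small the parts can be.

**Theorem 5.** *Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing. In every dimension the following are equivalent:*

1. *$\int_1^\infty\omega(r)\,r^{-2}\,dr<\infty$,*
2. *there is a universal law $\nu$ with $\int e^{\omega(|y|)}\,\nu(dy)<\infty$,*
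3. *the Y process has a $2$-splitting with $\mathbb E\,e^{\omega(|Y_1|)}<\infty$.*

So a universal law can have moments of all orders, but never an exponential moment.

*Remark 1.* This effect needs infinitely many distributions. Suppose $d=1$ and $\mathcal R=\{\mu_1,\dots,\mu_m\}\subset\mathcal M_1$. By Whitmeyer (2026), $\mu_j$ is the law of $U_j-U_j'$ with $U_j,U_j'$ bounded and identically distributed. Take these pairs independent and add $\sum_{i\ne j}U_i$ to both $U_j$ and $U_j'$. This gives bounded parts whose laws do not depend on $j$.

To measure the dependence on the dimension, let
$$\kappa_k(d)=\sup\ \inf\ \max_{i}\big(\mathbb E|Y_i|^2\big)^{1/2}.$$
The supremum runs over drift processes in $\mathbb R^d$ with $|X|\le1$ and $\mathbb E[X\mid T]=0$, and the infimum over their $k$-splittings.

**Theorem 6.** *As $d\to\infty$,*
$$\kappa_2(d)=(1+o(1))\,\frac d\pi .$$
*The same holds for the infimum of $(\int|y|^2\,d\nu)^{1/2}$ over universal laws $\nu$. In contrast, $\sqrt d/3\le\kappa_3(d)\le C\sqrt d$ for an absolute constant $C$.*

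The upper bound on $\kappa_3$ is due to Hua et al. (2026) and is included for comparison.

## 3 APPLICATIONS

### 3.1 Splitting a data stream

The law of the parts in Theorem 2 does not depend on the target. The target may therefore be chosen adaptively from the past of a stream.

**Corollary 2.** *Let $(X_n)_{n\ge1}$ be adapted to a filtration $(\mathcal F_n)$, with $|X_n|\le1$ and $\mathbb E[X_n\mid\mathcal F_{n-1}]=0$. Let $f$ be an even $1$-flat probability density. On an extension of the probability space, $X_n=Y_n+Y_n'$, where each of the sequences $(Y_n)$ and $(Y_n')$ is i.i.d. with density $f$.*

For martingales with bounded increments, this replaces the infinite sum of Delbaen (2024) by two random walks. Algorithm 1 produces them online if the conditional laws are known. Its rejection step is valid because $h_x\le2f$, see (5).

> **Algorithm 1: Two-stream splitting**
>
> **Input:** stream $(x_n)$, conditional laws $(\mu_n)$ given the past, density $f$.
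>
> For each new sample $x_n$:
> 1. Let $h$ be given by (1) with $\mu=\mu_n$ and $x=x_n$.
> 2. Draw independent $z\sim f$ and $u\sim\mathcal U([0,1])$ until $u\le h(z)/(2f(z))$.
> 3. Output $y_n=x_n+z$ and $y_n'=-z$.

Consider a drift detector that monitors one of the two output streams. If its false alarm probability on i.i.d. data is at most $\alpha$, then it raises an alarm with probability at most $\alpha$. Hinder et al. (2019) give one example of drift that feature-wise detectors miss. Corollary 2 shows that *every* bounded drift with constant mean can occur in the sum of two features without being visible in either.

### 3.2 Drifting Feature Decomposition Analysis

If time itself is the drifting source in DriFDA, then $X_D=\mathbb E[X\mid T]$. The residual $X-X_D$ may still drift. For bounded data, however, Theorem 3 always gives
$$X=X_D+Y_1+Y_2$$
with non-drifting $Y_1$ and $Y_2$.

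Table 2 classifies the artificial data sets and the mixture model of Hinder et al. (2019). Parameters are such that drift is present, and $T$ is uniform on $[0,1]$ unless stated otherwise. All entries follow from Theorems 1 and 3.

| Data | Relevant property | $s$ |
|---|---|---|
| *Y* | bounded, constant mean | $2$ |
| *square*, *spiral*, *twister* | moving mean | $3$ |
| *twister*, $P_T$ with support $[0,\infty)$ | not tight | $\infty$ |
| non-singular Gaussian mixture with continuous parameters | constant mean | $2$ |
| the same | moving mean | $3$ |

*Table 2: Splitting numbers of the DriFDA examples.*

## 4 DISCUSSION

Every tight drift can be placed entirely in the dependence between three additive components. For bounded data, the mean is the only obstruction to doing so with two. Showing that each component of a decomposition is independent of time therefore says little about their sum, and components should be tested jointly.

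Two components have a definite cost. In the worst case they have no exponential moment, and their size is asymptotically $d/\pi$.

We have not decided between $s=2$ and $s=3$ for every process. The remaining cases are compact ranges that contain a law without a mean, and unbounded data with constant mean whose range contains a degenerate law. Theorem 4 shows that in the second case a criterion must involve more than the mean.

## A SUPPLEMENTAL MATERIAL

### A.1 Theorems and proofs

#### A.1.1 Definition of a splitting

**Proof of Lemma 1.** The set $\Gamma$ of couplings of $\nu_1,\dots,\nu_k$ is convex and compact. The map that sends a coupling to the law of its sum is affine and continuous. Hence its image $S=S(\nu_1,\dots,\nu_k)$ is convex and compact.

Suppose a splitting is given. For almost every $t$, the conditional law of $(Y_1,\dots,Y_k)$ given $T=t$ lies in $\Gamma$ and its sum has law $p_t$. So $p_T\in S$ a.s. Since $S$ is closed, $\mathcal R\subset S$.

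Conversely, let $\mathcal R\subset S$, so that $p_T\in S$ a.s. A continuous surjection between compact metric spaces has a Borel right inverse (Parthasarathy, 1967, Chapter I). Let $\theta:S\to\Gamma$ be such an inverse, and let $(\tilde Y_i)$ have conditional law $\theta(p_T)$ given $T$. Each $\tilde Y_i$ has law $\nu_i$ and is independent of $T$, and $(\sum_i\tilde Y_i,T)$ has the law of $(X,T)$. The transfer theorem (Kallenberg, 2002, Theorem 6.10) gives $(Y_i)$ on an extension such that $(X,T,(Y_i))$ has the law of $(\sum_i\tilde Y_i,T,(\tilde Y_i))$. This is a splitting. ∎

Mixing couplings gives the following rule, for weights $c_n\ge0$ with sum one:
$$\mu_n\in S(\nu_n,\dots,\nu_n)\text{ for all }n\quad\Longrightarrow\quad\sum_nc_n\mu_n\in S\Big(\sum_nc_n\nu_n,\dots,\sum_nc_n\nu_n\Big). \tag{2}$$

#### A.1.2 Drift as a sum of three parts

**Proof of Theorem 1.** "3 ⇒ 1" is clear. "1 ⇒ 2" follows from Lemma 1, since $\mathcal R$ is closed.

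"2 ⇒ 3": By Puccetti et al. (2017, Theorem 4.2), every constant $c$ with $|c|\le3\log2/\pi$ is the sum of three standard Cauchy variables. This includes all $|c|\le1/2$. Let $\chi_R$ be the law of $2R$ times a vector of $d$ independent standard Cauchy variables. Treating the coordinates independently gives $\delta_x\in S(\chi_R,\chi_R,\chi_R)$ for all $x\in K_R$. This set is convex and closed, so it contains every law on $K_R$.

By Prokhorov's theorem there are radii $R_n$ with $\mu(K_{R_n})\ge1-2^{-n}$ for all $\mu\in\mathcal R$. Fix $\mu\in\mathcal R$ and put $\rho_0=\mu$. Suppose $0\le\rho_{n-1}\le\mu$ has mass $2^{1-n}$. Then $\rho_{n-1}(K_{R_n})\ge2^{-n}$. Let $\mu_n$ be the normalized restriction of $\rho_{n-1}$ to $K_{R_n}$, and put $\rho_n=\rho_{n-1}-2^{-n}\mu_n\ge0$.

This yields $\mu=\sum_{n\ge1}2^{-n}\mu_n$. By (2), $\mathcal R\subset S(\chi,\chi,\chi)$ for $\chi=\sum_n2^{-n}\chi_{R_n}$. Now apply Lemma 1. ∎

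#### A.1.3 Drift as a sum of two parts

We use the classical expansion
$$b(z)=\frac z{1-e^{-z}}=1+\frac z2+\sum_{k\ge1}\frac{2z^2}{z^2+4\pi^2k^2}. \tag{3}$$
Write $b(z)=\sum_nb_nz^n$ for $|z|<2\pi$. For $0<\lambda<\pi$, it follows from (3) that
$$\beta:=\sum_{n\ge2}|b_n|\lambda^n=1-\frac\lambda2\cot\frac\lambda2<1 .$$

Let $f$ be a $\lambda$-flat probability density. Let $\mathcal E_f$ be the space of smooth $u:\mathbb R^d\to\mathbb R$ for which
$$\|u\|=\sup_{n\ge0}\ \sup_{x_1,\dots,x_n\in K_1}\ \sup_y\frac{|\partial_{x_1}\cdots\partial_{x_n}u(y)|}{\lambda^nf(y)}$$
is finite. A Cauchy sequence converges locally uniformly with all its derivatives, so $\mathcal E_f$ is a Banach space. It has the following properties.

- We have $\|f\|=1$, and $|u|\le\|u\|f$ pointwise. In particular, point evaluations and $u\mapsto\int u$ are bounded functionals.
- The operators $\partial_x$ commute, depend linearly on $x$, and have norm at most $\lambda|x|$.
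- We have $\int\partial_xu=0$, since $u$ and $\partial_xu$ are integrable.
- We have $(e^{-\partial_x}u)(y)=u(y-x)$. Indeed, the Taylor remainder of order $n$ is at most $\|u\|(\lambda|x|)^n/n!$ times the maximum of $f$ on the segment from $y$ to $y-x$.

**Lemma A.1.** *Let $0<\lambda<\pi$, let $f$ be an even $\lambda$-flat probability density, and let $\mu\in\mathcal M_1$. On $\mathcal E_f$ put $B_x=b(\partial_x)$ for $x\in K_1$, and $A=\int B_x\,\mu(dx)$. Then $\|A-I\|\le\beta$, so $h_x=B_xA^{-1}f$ is well defined. Moreover,*
$$\int h_x(y)\,dy=1,\qquad\int h_x(y)\,\mu(dx)=f(y),\qquad\int h_x(y-x)\,\mu(dx)=f(y). \tag{4}$$
*If $h_x\ge0$ for all $x\in K_1$, then $\mu\in S(f,f)$.*

*Proof.* The series for $B_x$ converges in norm, uniformly on $K_1$. Since $\mu$ is centered, $\int\partial_x\,\mu(dx)=0$. So the linear term drops out of $A$, and $\|A-I\|\le\beta<1$.

The operators $B_x$ preserve the integral of a function. Hence so do $A$ and $A^{-1}$, which gives the first identity. The second identity is $AA^{-1}f=f$. For the third, $e^{-z}b(z)=b(z)-z$ gives
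$$\int e^{-\partial_x}h_x\,\mu(dx)=\int(B_x-\partial_x)A^{-1}f\,\mu(dx)=f .$$

Suppose $h_x\ge0$. Draw $X\sim\mu$, and then $Z$ with density $h_X$. By (4), both $Z$ and $X+Z$ have density $f$. Since $f$ is even, so does $-Z$, and $X=(X+Z)+(-Z)$. ∎

**Proof of Theorem 2(a).** For $\lambda=1$ we have $\beta=0.084\ldots<1/10$. Therefore
$$\|B_xA^{-1}-I\|\le\|B_x-A\|\,\|A^{-1}\|\le\frac{1/2+2\beta}{1-\beta}\le\frac79 .$$
It follows that
$$\tfrac29f\le h_x\le\tfrac{16}9f, \tag{5}$$
and Lemma A.1 applies. ∎

For $\lambda$ near $\pi$ this perturbation bound fails. We use instead that $b$ is positive on the real line, and that after Gaussian smoothing a flat density is locally close to a mixture of real exponentials.

**Proof of Theorem 2(b).** A flat density is bounded and tends to zero at infinity, because it is integrable and its logarithm is Lipschitz. So we may differentiate under the convolution, and $F=f*\gamma_\sigma$ is an even $\lambda$-flat density. Fix $\mu\in\mathcal M_1$ and $x\in K_1$, and work in $\mathcal E_F$. By Lemma A.1 it suffices to show $B_xA^{-1}F\ge0$.

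*Step 1: a positive polynomial.* Let $m\ge1$ and let $\tilde b$ be the Taylor polynomial of $b$ of degree $4m+2$. For real $z$ put $a_k=(z/2\pi k)^2$. Expanding each term of (3) in a finite geometric sum gives
$$\tilde b(z)=b(z)+\sum_{k\ge1}\frac{2a_k^{2m+2}}{1+a_k}.$$
The function $b$ is positive and increasing on $\mathbb R$, since $1/b(z)=\int_0^1e^{-rz}\,dr$. For $z\ge-2\pi$ we get $\tilde b(z)\ge b(-2\pi)>1/100$. For $z\le-2\pi$ the term $k=1$ is at least one. Hence $\tilde b\ge1/100$ on $\mathbb R$.

Define
$$Q(z_0,\dots,z_{2m})=\tilde b(z_0)\sum_{j=0}^{2m}\prod_{i=1}^j\big(1-\tilde b(z_i)\big)$$
and, for $w\in\mathbb R^d$,
$$q(w)=\int Q(x\cdot w,x_1\cdot w,\dots,x_{2m}\cdot w)\,\mu(dx_1)\cdots\mu(dx_{2m}).$$
Then $q(w)=\tilde b(x\cdot w)\sum_{j=0}^{2m}r^j$ with $r=1-\int\tilde b(x'\cdot w)\,\mu(dx')$. For every real $r$,
$$2\sum_{j=0}^{2m}r^j=1+r^{2m}+(1+r)^2\sum_{j=0}^{m-1}r^{2j}\ge1 .$$
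Thus $q\ge1/200$ on $\mathbb R^d$.

*Step 2: approximation of the operator.* We have $q(\nabla)=\tilde b(\partial_x)\sum_{j=0}^{2m}(I-\tilde A)^j$, where $\tilde A=\int\tilde b(\partial_{x'})\,\mu(dx')$. Put $\varepsilon_m=\sum_{n>4m+2}|b_n|\lambda^n$. Then $\|\tilde b(\partial_x)-B_x\|\le\varepsilon_m$, $\|\tilde A-A\|\le\varepsilon_m$ and $\|I-\tilde A\|\le\beta$. Consequently
$$\Big\|\sum_{j=0}^{2m}(I-\tilde A)^j-A^{-1}\Big\|\le\frac{\beta^{2m+1}}{1-\beta}+\frac{\varepsilon_m}{(1-\beta)^2}.$$
Also $\|\tilde b(\partial_x)\|\le1+\lambda/2+\beta$. We can therefore fix $m$, depending only on $\lambda$, such that
$$\|q(\nabla)-B_xA^{-1}\|\le1/400. \tag{6}$$

*Step 3: derivatives as moments.* We use the identity behind Tweedie's formula (see Efron, 2011). Fix $y$. Let $U$ have density $u\mapsto f(u)\gamma_\sigma(y-u)/F(y)$, and put $W=(U-y)/\sigma^2$. Expanding the square in $\gamma_\sigma(y+\zeta-u)$ gives
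$$\mathbb E\,e^{\zeta\cdot W}=e^{|\zeta|^2/2\sigma^2}\,\frac{F(y+\zeta)}{F(y)},\qquad\zeta\in\mathbb R^d.$$

Differentiate at $\zeta=0$ in directions $v_1,\dots,v_n\in K_1$. A derivative of order $l\ge1$ of the first factor vanishes for odd $l$, and has modulus at most $(l-1)!!\,\sigma^{-l}$ for even $l$. A derivative of order $l$ of the second factor has modulus at most $\lambda^l$. For $\sigma\ge1$, the Leibniz rule gives
$$\Big|\mathbb E\prod_{i=1}^n(v_i\cdot W)-\frac{\partial_{v_1}\cdots\partial_{v_n}F(y)}{F(y)}\Big|\le\frac{C(n,\lambda)}{\sigma^2}.$$

Apply this to each monomial of $Q$, with directions among $x,x_1,\dots,x_{2m}$, and integrate over the $x_i$. The polynomial $Q$ depends only on $\lambda$, so
$$\frac{q(\nabla)F(y)}{F(y)}\ge\mathbb E\,q(W)-\frac{C(\lambda)}{\sigma^2}\ge\frac1{200}-\frac{C(\lambda)}{\sigma^2}.$$
Choose $\sigma\ge1$ with $C(\lambda)/\sigma^2\le1/400$. Then (6) gives $B_xA^{-1}F(y)\ge0$. ∎

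We next construct flat densities of small variance. Let $j_d$ be the first positive zero of the Bessel function $J_{d/2-1}$. We use two classical facts: $j_d^2$ is the first Dirichlet eigenvalue of the unit ball, and $j_d/d\to1/2$. The vectors $e(\xi)$ below are the familiar joint eigenvectors of the backward shifts on Fock space (see Arveson, 1998).

**Lemma A.2.** *For all $\lambda>0$ and $\rho\in(0,1)$ there is an even $\lambda$-flat probability density $f$ on $\mathbb R^d$ with*
$$\int|y|^2f(y)\,dy\le\frac4{\lambda^2}\Big(\frac{j_d^2}{\rho^2}+1+\frac d{(1-\rho^2)^2}\Big).$$

*Proof.* By scaling we may take $\lambda=2$. In the Hilbert space $H=\bigoplus_{n\ge0}(\mathbb C^d)^{\otimes n}$ consider the unit vectors
$$e(\xi)=\sqrt{1-|\xi|^2}\,(\xi^{\otimes n})_{n\ge0},\qquad\xi\in\mathbb R^d,\ |\xi|<1 .$$
They depend smoothly on $\xi$. For $x\in\mathbb R^d$, let $L_x$ contract the first tensor factor with $x$ and annihilate the summand $n=0$. Then $\|L_x\|\le|x|$ and $L_xe(\xi)=(x\cdot\xi)\,e(\xi)$.

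Choose a real smooth $\phi$ supported in $K_\rho$ with $\int\phi^2=1$ and $\int|\nabla\phi|^2\le j_d^2/\rho^2+1$. Put
$$V(y)=(2\pi)^{-d/2}\int e^{i\xi\cdot y}\phi(\xi)\,e(\xi)\,d\xi,\qquad f=\|V\|_H^2 .$$
By Plancherel's theorem $\int f=1$. Since $V(-y)=\overline{V(y)}$, the function $f$ is even.

We have $\partial_xV=iL_xV$, so $\|\partial_{x_1}\cdots\partial_{x_n}V\|_H\le\|V\|_H$ for $x_i\in K_1$. The Leibniz rule gives $|\partial_{x_1}\cdots\partial_{x_n}f|\le2^nf$. By Grönwall's inequality, a zero of $f$ would force $f\equiv0$. Hence $f$ is positive and $2$-flat.

Since $e$ is real and has norm one, $\partial_je$ is orthogonal to $e$. Plancherel's theorem now gives
$$\int|y|^2f=\sum_j\int\|\partial_j(\phi e)\|_H^2=\int|\nabla\phi|^2+\int\phi^2\sum_j\|\partial_je\|_H^2 .$$
Let $G(\xi,\eta)=\langle e(\xi),e(\eta)\rangle=\sqrt{(1-|\xi|^2)(1-|\eta|^2)}\,/(1-\xi\cdot\eta)$. On the diagonal, $G=1$ and its first derivatives vanish. Thus
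$$\|\partial_je(\xi)\|_H^2=\partial_{\xi_j}\partial_{\eta_j}\log G\,\big|_{\eta=\xi}=\frac{1-|\xi|^2+\xi_j^2}{(1-|\xi|^2)^2}\le\frac1{(1-\rho^2)^2}$$
on $K_\rho$, which proves the bound. ∎

For unbounded data we reduce to the bounded case. Call a set of laws *admissible* if it is compact and its members are integrable, centered and not degenerate.

**Lemma A.3.** *Let $\mathcal C$ be admissible. There are $R>0$ and an admissible set $\mathcal C'$ such that every $\mu\in\mathcal C$ equals $\frac14\eta+\frac34\mu'$ for some $\eta\in\mathcal M_R$ and $\mu'\in\mathcal C'$.*

*Proof.* Fix $\mu\in\mathcal C$. Let $\mathcal W$ be the convex set of continuous, compactly supported $w:\mathbb R^d\to[0,1]$ with $\int w\,d\mu>1/2$. We claim that $0$ is an interior point of the convex set $\{\int xw(x)\,\mu(dx):w\in\mathcal W\}$.

Otherwise there is a $u\ne0$ with $\int(u\cdot x)\,w\,d\mu\le0$ for all $w\in\mathcal W$. Multiply $\frac34+\frac18\tanh(u\cdot x)$ by continuous, compactly supported cutoffs increasing to one. The products eventually lie in $\mathcal W$. Since $\mu$ is centered, dominated convergence gives $\int(u\cdot x)\tanh(u\cdot x)\,d\mu\le0$. Then $\mu$ is degenerate, a contradiction.

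So there are $w_0,\dots,w_d\in\mathcal W$ such that the points $\int xw_j\,d\mu$ span a simplex with $0$ in its interior. This property and the inequalities $\int w_j\,d\mu>1/2$ persist for all $\tilde\mu$ in a neighborhood of $\mu$. For such $\tilde\mu$, some convex combination $w$ of the $w_j$ has $\int xw\,d\tilde\mu=0$. The law $\eta=w\tilde\mu/\int w\,d\tilde\mu$ is centered, satisfies $\eta\le2\tilde\mu$, and is carried by the union of the supports of the $w_j$.

By compactness there is a single $R$ such that each $\mu\in\mathcal C$ admits some $\eta\in\mathcal M_R$ with $\eta\le2\mu$. The set of all such pairs $(\mu,\eta)$ is closed in $\mathcal C\times\mathcal M_R$, hence compact. Let $\mathcal C'$ be its image under $(\mu,\eta)\mapsto\mu'=\frac43\mu-\frac13\eta$. Then $\mathcal C'$ is compact. Each $\mu'$ is an integrable centered law, and it is not degenerate because $\mu'\ge\frac23\mu$. ∎

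**Proof of Theorem 3.** The necessity of equal means is a result of Simons (1977), and we recall the argument. Working coordinatewise, assume $d=1$. Let $c_M$ be the projection onto $[-M,M]$. Suppose $Y_i\sim\nu_i$ and $Y_1+Y_2\sim\mu$ with $\mu$ integrable. Then
$$|c_M(Y_1)+c_M(Y_2)|=|c_M(Y_1)-c_M(-Y_2)|\le|Y_1+Y_2| .$$
By dominated convergence, the mean of $\mu$ is $\lim_{M\to\infty}(\int c_M\,d\nu_1+\int c_M\,d\nu_2)$. This does not depend on $\mu$, so Lemma 1 gives the claim.

For the converse we may assume that the common mean is zero, since a constant can be added to one part. By Theorem 2(a) and Lemma A.2 a universal law exists. Let $\nu_R$ be its dilation by $R$, so that $\mathcal M_R\subset S(\nu_R,\nu_R)$. In case (a), $\mathcal R\subset\mathcal M_R$ for some $R$, and Lemma 1 applies.

In case (b), $\mathcal R$ is admissible. Iterating Lemma A.3 gives radii $R_n$, depending only on $\mathcal R$, such that each $\mu\in\mathcal R$ has the form
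$$\mu=\sum_{n\ge0}\tfrac14\big(\tfrac34\big)^n\eta_n,\qquad\eta_n\in\mathcal M_{R_n}.$$
By (2), $\mathcal R\subset S(\nu,\nu)$ for $\nu=\sum_n\frac14(\frac34)^n\nu_{R_n}$. Lemma 1 applies again. ∎

**Proof of Corollary 1.** All members of $\mathcal R$ are carried by one ball. So $\mathcal R$ is compact and the mean is continuous on it. Hence the mean is constant on $\mathcal R$ if and only if $\mathbb E[X\mid T]$ is a.s. constant. Now use Theorems 1 and 3. ∎

**Proof of Lemma 2.** Let $Y_i\sim\nu_i$ with $Y_1+Y_2\sim\mu$. Since $|\hat\mu(\xi)|=1$, we have $e^{i\xi\cdot(Y_1+Y_2)}=\hat\mu(\xi)$ a.s. Multiplying by $e^{-i\xi\cdot Y_2}$ and taking expectations gives $\hat\nu_1(\xi)=\hat\mu(\xi)\overline{\hat\nu_2(\xi)}$. The same holds with $\mu'$. Subtracting gives $\hat\nu_2(\xi)=0$, and then $\hat\nu_1(\xi)=0$. ∎

**Proof of Theorem 4.** The function $g(t)=\min(t^2/2,\tau(1/t))$ is positive and non-decreasing on $(0,1]$. So $a(t)=\int_0^tg$ is continuous and $0<a(t)\le g(t)$. Put $p_0=\delta_0$ and
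$$p_t=(1-a(t))\,\delta_{-a(t)/t}+a(t)\,\delta_{(1-a(t))/t},\qquad0<t\le1 .$$
These laws are centered and depend continuously on $t\in[0,1]$. For $r\ge1$ we have $p_t(|x|>r)\le a(t)\mathbf 1_{\{r<1/t\}}\le\tau(r)$.

By Theorem 1, $s\le3$. Suppose $\mathcal R\subset S(\nu_1,\nu_2)$. For $0<t\le1$ we have $\hat p_t(2\pi t)=e^{-2\pi ia(t)}\ne1=\hat p_0(2\pi t)$. Lemma 2 gives $\hat\nu_1(2\pi t)=0$. Letting $t\to0$ contradicts $\hat\nu_1(0)=1$. ∎

#### A.1.4 The size of the parts

**Lemma A.4.** *In any $2$-splitting of the Y process, the characteristic functions of both parts vanish for $|\xi|\ge\pi$.*

*Proof.* Let $|\xi|\ge\pi$. The continuous function $t\mapsto|\xi\cdot v(t)|$ takes the values $0$ and $|\xi|$, so it equals $\pi$ at some $t$. There $\hat p_t(\xi)=\cos(\xi\cdot v(t))=-1$, while $\hat p_0(\xi)=1$. Apply Lemmas 1 and 2. ∎

**Proof of Theorem 5.** "1 ⇒ 2": We adapt the infinite product of Ingham (1934), using flat factors. Take a density from Lemma A.2. It tends to zero at infinity, so it attains its maximum. After a translation, a dilation and multiplication by a constant, we obtain a $\Lambda$-flat function $g$, for some $\Lambda$, with
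$$0<g\le g(0)=1,\qquad g(y)\le1/e\ \text{ for }|y|\ge1 .$$

Put $\tilde\omega(r)=\omega(r)+\sqrt r$ and $r_k=\inf\{r:\tilde\omega(r)\ge k\}$ for $k\ge1$. Then $r_k\to\infty$, and at most $\tilde\omega(r)$ indices satisfy $r_k<r$. For $k_0$ large enough we therefore have $r_{k_0}>0$ and
$$\sum_{k\ge k_0}\frac1{r_k}=\sum_{k\ge k_0}\int_{r_k}^\infty\frac{dr}{r^2}\le\int_{r_{k_0}}^\infty\frac{\tilde\omega(r)}{r^2}\,dr\le\frac1\Lambda .$$

Let $f(y)=\prod_{k\ge k_0}g(y/r_k)$. By the Leibniz rule, the product of a $\lambda$-flat and a $\lambda'$-flat function is $(\lambda+\lambda')$-flat. So the partial products are $1$-flat. They decrease, lie between $e^{-|y|}$ and $1$, and have all partial derivatives bounded by one. By the Arzelà–Ascoli theorem, they converge locally uniformly with all derivatives. Hence $f$ is $1$-flat.

Each $k$ with $k_0\le k\le\tilde\omega(|y|)$ satisfies $r_k\le|y|$ and contributes a factor of at most $1/e$. Thus
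$$e^{\omega(|y|)}f(y)\le e^{k_0-\sqrt{|y|}},$$
which is integrable. Normalizing $f(y)+f(-y)$ gives an even $1$-flat density with the required moment. It is universal by Theorem 2(a).

"2 ⇒ 3" follows from Lemma 1.

"3 ⇒ 1": By Lemma A.4, the characteristic function of the first coordinate of $Y_1$ is supported in $[-\pi,\pi]$. So this coordinate has a bounded density $g$ that extends to an entire function of exponential type. A nonzero entire function of exponential type that is bounded on $\mathbb R$ satisfies $\int|\log|g(y)||\,(1+y^2)^{-1}dy<\infty$ (Koosis, 1988, Chapter III).

Let $\chi$ be the standard Cauchy law, whose density is less than one. For every $N$, Jensen's inequality gives
$$\int\big(\min(\omega(|y|),N)+\log g(y)\big)\,\chi(dy)\le\log\int e^{\omega(|y|)}g(y)\,\chi(dy)\le\log\mathbb E\,e^{\omega(|Y_1|)} .$$
Letting $N\to\infty$ shows $\int\omega(|y|)\,\chi(dy)<\infty$, which implies statement 1. ∎

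**Proof of Theorem 6.** Let $\kappa^*(d)$ be the infimum of $(\int|y|^2\,d\nu)^{1/2}$ over universal laws. By Lemma 1, $\kappa_2(d)\le\kappa^*(d)$.

*Lower bound.* Ehm et al. (2004) prove that a probability density on $\mathbb R^d$ whose characteristic function vanishes outside the unit ball has second moment at least $4j_d^2$. By Lemma A.4, this applies to $\pi Y_1$ in any $2$-splitting of the Y process. Hence
$$\kappa_2(d)\ge2j_d/\pi=(1+o(1))\,d/\pi .$$

*Upper bound.* Fix $\lambda<\pi$ and $\rho<1$, and take $f$ from Lemma A.2. By Theorem 2(b), $f*\gamma_{\sigma(\lambda)}$ is universal. So
$$\kappa^*(d)^2\le\frac4{\lambda^2}\Big(\frac{j_d^2}{\rho^2}+1+\frac d{(1-\rho^2)^2}\Big)+\sigma(\lambda)^2d .$$
Since $\sigma(\lambda)$ does not depend on $d$, we get $\limsup_{d}\kappa^*(d)/d\le1/(\lambda\rho)$. Now let $\lambda\to\pi$ and $\rho\to1$.

*Three parts.* Hua et al. (2026, Corollary 1.2) give an absolute constant $c>0$ with the following property. If $X$ is centered and $\mathbb P(|u\cdot X|\ge r)\le2e^{-r^2/2}$ for all unit vectors $u$ and all $r>0$, then $cX$ has the law of a sum of three standard Gaussian vectors. Every law in $\mathcal M_1$ satisfies this tail bound. So Lemma 1 gives $\kappa_3(d)\le\sqrt d/c$.

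Conversely, take a $3$-splitting of the Y process with laws $\nu_i$. By Lemma 1, $\frac12(\delta_u+\delta_{-u})\in S(\nu_1,\nu_2,\nu_3)$ for every unit vector $u$. The Cauchy–Schwarz inequality gives $1\le3\sum_i\int(u\cdot y)^2\,d\nu_i$. Summing over an orthonormal basis yields $d\le9\max_i\mathbb E|Y_i|^2$. ∎

#### A.1.5 Splitting a data stream

**Proof of Corollary 2.** Write $h^\mu_x$ for the density (1). The operators $B_x$ and $A$ depend continuously, in norm, on $x\in K_1$ and $\mu\in\mathcal M_1$. So $h^\mu_x(y)$ is jointly continuous and defines a Markov kernel.

Let $\mu_n\in\mathcal M_1$ be the conditional law of $X_n$ given $\mathcal F_{n-1}$. Extend the space by i.i.d. uniform variables $U_n$ that are independent of the whole filtration, and put $\mathcal G_n=\mathcal F_n\vee\sigma(U_1,\dots,U_n)$. Use $U_n$ to draw $Z_n$ from $h^{\mu_n}_{X_n}$. Set $Y_n=X_n+Z_n$ and $Y_n'=-Z_n$, which are $\mathcal G_n$-measurable.

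The conditional law of $X_n$ given $\mathcal G_{n-1}$ is still $\mu_n$. By (4), each of $Y_n$ and $Y_n'$ has conditional density $f$ given $\mathcal G_{n-1}$. Hence each of the two sequences is i.i.d. with density $f$. ∎
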